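# On the approximability of common-rate radio resource allocation with multiple antennas

Claude

*Autonomous unpublished manuscript*

**Keywords:** Approximation algorithms; Integer programming; Multi-user MIMO; Radio resource allocation

**Abstract.** We study channel allocation in which each user must use one rate on all its channels, and a base station with $M$ antennas can serve several single-antenna users per channel. The channel vectors are known, each channel has its own power budget, and there are no lower bounds on user rates. For zero-forcing transmission and users without rate upper bounds, we show that the best approximation ratio achievable in randomized polynomial time is $(1+o(1))\ln M$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Approximation within $\ln(M/8)$ is NP-hard for every fixed $M\ge 22$, although the same problem without the common-rate constraint is polynomially solvable. The matching algorithm is polynomial also in $M$. For fixed accuracy, it consists of logarithmically many parallel rounds and one rounding step. Its guarantee holds against a linear programming relaxation, whose worst-case gap is thereby also $(1+o(1))\ln M$. With rate upper bounds, we obtain twice this ratio. With general linear precoding, the ratios are multiplied by $1+1/\gamma_1$, where $\gamma_1$ is the lowest decoding threshold.

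## 1. Introduction

A scheduler in a 4G or 5G base station (BS) assigns channels to users in every time slot. The standards require a user to have the same data rate on all of its channels. Zhao and Yuan (2024) formalized this as channel allocation with common rate (CACR). They proved NP-hardness and compared the linear programming (LP) bounds of several formulations. Their stated goal is scheduling that rests on optimization models and admits massive parallel computation.

In CACR, a channel carries at most one user. A 5G BS, however, has an antenna array and serves groups of users on the same channel, a technique known as multi-user MIMO. The common-rate constraint remains in force (Chen et al., 2021). The two features interact: whether a channel supports a user's rate now depends on the other users on that channel, yet the rate is chosen once for all channels. Ignoring the array and serving one user per channel can lose a factor of $M$, the number of antennas. We are not aware of a previous guarantee sublinear in $M$, or of a hardness result that grows with $M$, for this problem.

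We determine how much of this factor can be recovered. Throughout, users have one antenna, the channel vectors are known, power is limited per channel, and there are no rate lower bounds. The main case is zero-forcing (ZF) transmission to *backlogged* users, meaning users without rate upper bounds.

- For every fixed $M\ge22$, approximation within $\ln(M/8)$ is NP-hard (Proposition 2). The hardness is due entirely to the common-rate constraint.
- A randomized polynomial-time algorithm attains the ratio $(1+o(1))\ln M$ in the main case (Theorem 10). Users learn their rates in parallel rounds, whose number is logarithmic for fixed accuracy.
- In the main case, $(1+o(1))\ln M$ is also the worst-case LP gap of the natural extension of Zhao and Yuan's strongest compact model (Corollary 11).

The algorithm also handles rate upper bounds and general linear precoding, with the larger leading constants given in Theorem 10. The results are asymptotic in $M$. The lower-order term is large, and we make no claim about numerical performance.

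## 2. Literature review

Common-rate scheduling has been treated by parallel heuristics in Huang et al. (2021) and, for multi-user MIMO, in Chen et al. (2021). For one user per channel and no rate lower bounds, a user's utility is a maximum of additive functions. The algorithm of Dobzinski and Schapira (2006) then has ratio $e/(e-1)$, which gives $Me/(e-1)$ for our ZF problem.

Multi-user MIMO scheduling is surveyed in Castañeda et al. (2017), and Cai et al. (2026) is a recent example of the iterative methods in use. Yoo and Goldsmith (2006) prove asymptotic optimality of a user selection rule on one random channel. Matskani et al. (2008) show that admission control on one channel is NP-hard in general. The closest worst-case guarantee that we know of is in Prasad et al. (2012), for an uplink model with contiguous allocations. Its ratio is linear, and its running time exponential, in the number of users sharing a channel.

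We use several established ideas. The selection of well-conditioned vectors by determinants comes from volume sampling and restricted invertibility (Deshpande and Rademacher, 2010; Avron and Boutsidis, 2013; Nikolov et al., 2022), and Lemma 4 is a variant of those arguments. Bounding the value of learning dynamics by unilateral deviations follows Vetta (2002) and Roughgarden (2015). Scale-weighted entropy is used as in Bubeck et al. (2019). Our rounding is a form of the shifting technique of Hochbaum and Maass (1985), and the soundness argument follows the style of Feige (1998). The new ingredients are the channel construction and its use in Section 4, the deviation inequality of Lemma 6, and the merging of several rate choices per user in Proposition 9.

## 3. Problem definition

There are $I$ users, $L$ channels, and $R$ rates. Rate $r$ has value $v_r$ and requires a signal-to-interference-and-noise ratio of $\gamma_r$. Both are positive and increasing in $r$. User $i$ has weight $w_i>0$, and earns $u_{ir}=w_iv_r$ per channel at rate $r$. A rate upper bound limits the user to $\bar n_{ir}$ channels at rate $r$, where $\bar n_{ir}$ is an integer. For backlogged users, $\bar n_{ir}=L$. The channel vector of user $i$ on channel $\ell$ is $h_{i\ell}\in\mathbb C^M$. The noise and the power budget of each channel are normalized to one. All input numbers have rational real and imaginary parts.

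A *bid* is a triple $e=(i,r,\ell)$ with $\bar n_{ir}\ge1$ and $\|h_{i\ell}\|^2\ge\gamma_r$. For such a bid, let

$$u_e=u_{ir},\qquad \gamma_e=\gamma_r,\qquad a_e=h_{i\ell}/\sqrt{\gamma_r}.$$

Denote by $\mathcal E_i$ the bids of user $i$, and by $E\le IRL$ the total number of bids. We write $u(S)=\sum_{e\in S}u_e$.

A set $S$ of bids from distinct users on one channel is *feasible* if there are beams $f_e\in\mathbb C^M$ with

$$\sum_{e\in S}\|f_e\|^2\le1,\qquad |a_e^*f_e|^2\ge1+\gamma_e\sum_{e'\in S\setminus\{e\}}|a_e^*f_{e'}|^2,\quad e\in S. \tag{1}$$

This is general linear precoding, for which we set $\kappa=1+1/\gamma_1$. The ZF version requires in addition that $a_e^*f_{e'}=0$ for $e\neq e'$, and for it we set $\kappa=1$.

A single bid is always feasible. Removing bids or lowering rates preserves feasibility. If the Gram matrix $G_S$ of the vectors $a_e$ is nonsingular and $\operatorname{tr}G_S^{-1}\le1$, then $S$ is ZF-feasible, with the dual basis as beams.

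For a feasible $S$, let $F$ have columns $f_e$, and let $H$ have rows $a_e^*/(a_e^*f_e)$. By (1), $|a_e^*f_e|\ge1$, and

$$HF=\mathrm{Id}+Y,\qquad Y\text{ has zero diagonal},\qquad \|Y\|_F^2\le(\kappa-1)|S|. \tag{2}$$

The problem, which we call MCACR, is to select one rate per user and a feasible set per channel so as to maximize total utility. Let $\mathcal F_\ell$ be the family of feasible sets on channel $\ell$. With binary variables for rates ($x$), bids ($y$), and groups ($\mu$), the problem reads:

$$
\begin{aligned}
\text{(GRP)}\quad\max\ &\textstyle\sum_e u_ey_e &&\text{(3a)}\\
\text{s.t. }&\textstyle\sum_r x_{ir}\le1\quad\text{for all }i, &&\text{(3b)}\\
&y_{ir\ell}\le x_{ir}\quad\text{for all bids }(i,r,\ell), &&\text{(3c)}\\
&\textstyle\sum_\ell y_{ir\ell}\le\bar n_{ir}x_{ir}\quad\text{for all }i,r, &&\text{(3d)}\\
&\textstyle\sum_{S\in\mathcal F_\ell}\mu_S\le1\quad\text{for all }\ell, &&\text{(3e)}\\
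&\textstyle y_e=\sum_{S\ni e}\mu_S\quad\text{for all }e. &&\text{(3f)}
\end{aligned}
$$

For $M=1$ and ZF, this is the model SEP of Zhao and Yuan (2024) without rate lower bounds. We denote the optimum of the relaxation of GRP by $LP$. Note that $u_e\le LP$ for every bid. Let $\mathcal P_i$ be the set of nonnegative vectors $(y_e)_{e\in\mathcal E_i}$ that satisfy (3b)–(3d) for some $x\ge0$.

## 4. Problem complexity

We first construct groups of users that can share a channel, such that mixing users from different groups destroys most of the utility.

Fix $M\ge22$. Let $D_s=s(s+3)/2$, and let $J$ be the largest integer with $D_J\le M$. A *role* is a pair $k=(s,j)$ with $1\le j\le s\le J$. It has level $s$ and weight $\omega_k=1/D_s$. Let $K$ be the number of roles. Since $(J+4)^2>2D_{J+1}>2M$, their total weight is

$$\Omega=\sum_{s=1}^J\frac2{s+3}\ge2\ln\frac{J+4}4>\ln\frac M8. \tag{4}$$

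**Lemma 1.** *For every $Q$, there are rational vectors $a(g,k)\in\mathbb R^M$, one for each group $g\in\{1,\dots,Q\}$ and role $k$, with the following properties.*

*(a) The $K$ vectors of each group have a biorthogonal system of total squared norm at most one.*

*(b) Suppose a collection of these vectors has pairwise distinct groups, and any subcollection of at most $M+1$ members satisfies*

$$\Big\|\sum_ec_ea_e\Big\|\ge\tfrac12\|c\|\quad\text{for all coefficient vectors }c. \tag{5}$$

*Then the total weight of the collection is at most one.*

**Proof.** Split the first $D_J$ coordinates into consecutive blocks, where block $s$ has the unit vectors $d_{s,1},\dots,d_{s,s+1}$. The remaining coordinates are not used. Let $\xi_g=(g,g^2,\dots,g^{D_J})$, and let $\xi_{g,s}$ be its part in block $s$. For rational $\tau>0$ and $X\ge1$ to be chosen, define

$$a(g,(s,j))=\frac{2K}{\tau}\Big(\tau d_{s,j}+\sum_{t\le s}X^{s-t}\xi_{g,t}\Big).$$

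For (a), take the beam $(d_{s,j}-g^{j-s-1}d_{s,s+1})/(2K)$ for role $(s,j)$. It is supported in block $s$ and orthogonal to $\xi_{g,s}$. Its inner product is therefore one with $a(g,(s,j))$ and zero with the other vectors of the group. Its squared norm is at most $1/(2K^2)$.

For (b), let $s$ be the lowest level in the collection. It suffices to show that there are at most $D_s$ members. Suppose otherwise, and take a member $e_0$ of level $s$ together with $D_s$ other members.

For each of these, let $\zeta_e$ consist of the first $D_s$ coordinates of its $\xi_g$, with $\tau d_{s,j}$ added if its role is $(s,j)$. For $\tau=0$, any $D_s$ such vectors with distinct groups are independent, by the Vandermonde determinant. There are finitely many choices, so we can fix $\tau>0$ for which this remains true for all of them. Then $\zeta_{e_0}=\sum_{e\ne e_0}c_e\zeta_e$, with coefficients bounded independently of $X$.

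Let $V$ be the linear map that multiplies block $t$ by $X^{s-t}$. A member of level $s_e$ satisfies

$$X^{s-s_e}a_e=\frac{2K}\tau V\zeta_e+O(1/X).$$

Consequently, $a_{e_0}-\sum_{e\ne e_0}c_eX^{s-s_e}a_e=O(1/X)$. The coefficient vector of this combination has norm at least one. For sufficiently large $X$, this contradicts (5). □

We reduce from label cover. An instance is a bipartite graph with parts $\mathcal X$ and $\mathcal Y$, regular on each side, with a map $\varphi_{pq}:\mathbb Z_R\to\{1,\dots,Q\}$ on every edge. A labeling $\lambda$ satisfies edge $pq$ if $\varphi_{pq}(\lambda(p))=\lambda(q)$. For every $\delta>0$, there are constants $R,Q$ for which it is NP-hard to distinguish fully satisfiable instances from those in which at most a fraction $\delta$ of the edges can be satisfied (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity).

**Proposition 2.** *For every fixed $M\ge22$, it is NP-hard to approximate MCACR within $\ln(M/8)$, both for ZF and for general linear precoding. This holds for backlogged users and a fixed rate table, depending on $M$, with $v_r=\log_2\gamma_r$.*

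**Proof.** By (4), we can choose $\varepsilon\in(0,1)$ with $\Omega/(1+\varepsilon)>\ln(M/8)$. Let $t=\lceil4KM/\varepsilon\rceil$ and $\delta=\varepsilon/(4K^2t^2M)$. Take $R,Q$ from label cover and the vectors from Lemma 1. Choose an even integer $\Theta\ge2M/\varepsilon$ such that $2^\Theta$ exceeds $4(M+1)$ and every $\|a(g,k)\|^2$. The rate table is $v_r=\Theta^r$ and $\gamma_r=2^{v_r}$, for $r=1,\dots,R$. We identify rate indices with elements of $\mathbb Z_R$.

There is a user $(k,p,\sigma)$ of weight $\omega_k$ for every role $k$, vertex $p\in\mathcal X$, and shift $\sigma\in\mathbb Z_R$. For every $q\in\mathcal Y$, every tuple $(p_k)_k$ of $K$ neighbors of $q$ (repetitions allowed), and every $r$, we create $\Theta^{R-r}$ identical channels of *class* $r$. On these channels, user $(k,p_k,\sigma)$ has the vector

$$\sqrt{\gamma_r}\;a\big(\varphi_{p_kq}(r-\sigma),\,k\big),$$

and all other users have the zero vector. The construction has polynomial size.

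Call the utility of a class-$r$ channel, divided by $v_r$, its *value*. Up to a fixed factor, total utility is the expected value of a channel obtained by choosing $q$, the tuple, $r$, and a copy uniformly at random.

Suppose $\lambda$ satisfies all edges. Give user $(k,p,\sigma)$ the rate $\lambda(p)+\sigma$. On a class-$r$ channel, serve the users $(k,p_k,r-\lambda(p_k))$. They all have rate $r$ and form group $\lambda(q)$. By Lemma 1(a), they are ZF-feasible, so every channel has value $\Omega$.

Now suppose at most a fraction $\delta$ of the edges can be satisfied, and consider any solution under general linear precoding. For a feasible set with at most $M+1$ bids, (2) gives $\|Y\|_F\le1/2$. Since $\|F\|_F\le1$, every vector $d$ satisfies

$$\|d^*H\|\ge\|d^*HF\|\ge\|d\|/2.$$

Together with $|a_e^*f_e|\ge1$, this gives (5). In particular, a channel serves at most $M$ users, and their vectors are linearly independent.

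On a class-$r$ channel, rates above $r$ are impossible, because $\gamma_{r+1}/\gamma_r\ge2^\Theta$. Users with rates below $r$ contribute at most $M/\Theta\le\varepsilon/2$ to the value. By Lemma 1(b), users with rate $r$ contribute at most one, unless two of them have the same group. We call that event a *collision*, and bound their contribution by $M$ when it occurs. Colliding users have different roles, since their vectors are distinct.

To bound the probability of a collision, define the lists

$$\mathcal A_r(k,p)=\{r-\sigma:\text{ user }(k,p,\sigma)\text{ has rate }r\}.$$

Each user has one rate, so $\sum_r|\mathcal A_r(k,p)|\le R$. By Markov's inequality over $r$, the probability that some list $\mathcal A_r(k,p_k)$ has more than $t$ elements is at most $K/t$.

Next fix $r$ and roles $k\ne k'$. For each of the two roles, the lists of size at most $t$ can be covered by $t$ labelings of $\mathcal X$. For any two labelings $\lambda,\lambda'$ and independent neighbors $p,p'$ of a random $q$,

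$$\Pr\big[\varphi_{pq}(\lambda(p))=\varphi_{p'q}(\lambda'(p'))\big]\le\mathbb E_q\max_g\Pr_p\big[\varphi_{pq}(\lambda(p))=g\big]\le\delta .$$

A collision thus has probability at most $K/t+K^2t^2\delta\le\varepsilon/(2M)$. The expected value is at most $1+\varepsilon$, and the result follows. □

**Remark 1.** Without the common-rate constraint, the backlogged ZF problem separates by channel. For fixed $M$, it is then solved exactly by enumerating sets of at most $M$ bids. The same enumeration solves the problem when the rates are given. □

**Corollary 3.** *For every $M\ge22$, there is an instance with backlogged users for which $LP$ exceeds the optimum by a factor larger than $\ln(M/8)$.*

**Proof.** Take $Q=R\ge2/\delta$ and a complete bipartite graph with $n$ vertices per side, with independent random bijections on the edges. By Hoeffding's inequality, a fixed labeling satisfies more than $\delta n^2$ edges with probability at most $\exp(-\delta^2n^2/2)$. There are $R^{2n}$ labelings, so for large $n$ some instance has no such labeling. The construction above then has optimal value at most $1+\varepsilon$.

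In the relaxation, set every $x$-variable to $1/R$. On each class-$r$ channel, set $\mu_S=1/R$ for each of the $R$ groups at rate $r$. Since the maps are bijections, this solution is feasible, and its value is $\Omega$. □

## 5. The algorithm

### 5.1. Effective rank

For a positive semidefinite $M\times M$ matrix $C$, define its *effective rank*

$$\rho(C)=\operatorname{tr}C(\mathrm{Id}+C)^{-1}=M-\operatorname{tr}(\mathrm{Id}+C)^{-1}.$$

Inversion reverses the semidefinite order, so $\operatorname{tr}C(\mathrm{Id}+C+C')^{-1}\le\rho(C)$ for $C'\succeq0$. This and the concavity of $\lambda/(1+\lambda)$ give

$$\rho(C)<M,\qquad\rho(C)\le\rho(C+C')\le\rho(C)+\rho(C'),\qquad\rho(tC)\ge t\rho(C)\quad(0\le t\le1). \tag{6}$$

Effective rank can be converted into served users. From now on, a *list* of bids may contain repeated bids and several bids of one user.

**Lemma 4.** *Let $N$ be a nonempty list of bids on one channel, with weights $q_e>0$ summing to at most one. Let $C=\sum_{e\in N}q_ea_ea_e^*$. A ZF-feasible subset of $N$ of size $\max\{1,\lfloor\rho(C)\rfloor\}$ can be found in polynomial time.*

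**Proof.** Let $k=\lfloor\rho(C)\rfloor$. We may assume $k\ge2$. For $N'\subseteq N$, let $\sigma_j(N')$ be the $j$th elementary symmetric function of the eigenvalues of $\sum_{e\in N'}q_ea_ea_e^*$. Write $q^S=\prod_{e\in S}q_e$. By the Cauchy–Binet formula,

$$\sigma_j(N')=\sum_{S\subseteq N',\,|S|=j}q^S\det G_S.$$

The numbers $\sigma_j(N)/\det(\mathrm{Id}+C)$ form the distribution of a sum of independent Bernoulli variables with parameters $\lambda/(1+\lambda)$, where $\lambda$ runs over the eigenvalues of $C$. The mean is $\rho(C)$. Such a distribution is unimodal, and its modes differ from the mean by less than one (Darroch, 1964). Hence $\sigma_k(N)\ge\sigma_{k-1}(N)$. Both numbers are positive, since $C$ has rank at least $k$.

Define

$$\Sigma(N')=\sum_{S\subseteq N',\,|S|=k}q^S\Big(\det G_S-\sum_{e\in S}\det G_{S-e}\Big)=\sigma_k(N')-\sum_{e\in N'}q_e\,\sigma_{k-1}(N'-e).$$

The last expression can be computed from characteristic polynomials. For $N'=N$, the subtracted sum equals $\sum_{|S|=k-1}q^S\det G_S\sum_{e\notin S}q_e$, which is less than $\sigma_{k-1}(N)$. Thus $\Sigma(N)>0$.

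Since $\sum_{e\in N'}\Sigma(N'-e)=(|N'|-k)\Sigma(N')$, we can delete bids one at a time while keeping $\Sigma$ positive. We end with a set $S$ of size $k$ satisfying $\det G_S>\sum_{e\in S}\det G_{S-e}$. This says that $G_S$ is nonsingular and $\operatorname{tr}G_S^{-1}<1$. Bids of the same user have parallel vectors, so the users in $S$ are distinct. □

### 5.2. Bidding rounds

Fix an integer accuracy parameter $m\ge8$. Each user is represented by $b$ *agents*, where $b=m$ if the users are backlogged and $b=1$ otherwise. Set

$$\beta=2m^3,\qquad c=\frac1{\kappa m},\qquad\eta=\frac c2,\qquad\delta=\frac c{3E},\qquad T=\Big\lceil\frac{2\ln(1/\delta)}{c^2}\Big\rceil .$$

A channel evaluates a list $N$ of bids as follows. It assigns weight $q_e=\beta u_e/u(N)$ to each bid. For every threshold $z>0$, it forms the *window* and the matrix

$$N(z)=\{e\in N:z\le u_e<mz\},\qquad C(z)=\sum_{e\in N(z)}q_ea_ea_e^* .$$

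The *score* of the list and the *share* of a bid are

$$\Phi(N)=\int_0^\infty\rho(C(z))\,dz,\qquad\pi_e(N)=\int_{u_e/m}^{u_e}q_e\,a_e^*(\mathrm{Id}+C(z))^{-1}a_e\,dz .$$

The empty list has score zero. The integrands are piecewise constant, with at most $2|N|$ breakpoints. We have $0\le\pi_e(N)\le u_e$ and $\sum_{e\in N}\pi_e(N)=\Phi(N)$.

An agent of user $i$ uses the regularizer

$$\Psi(y)=\sum_{e\in\mathcal E_i}u_e\big(y_e\ln(y_e/\delta)-y_e+\delta\big)\ge0 .$$

Round $t=1,\dots,T$ has three steps.

1. Each agent computes $y^t\in\mathcal P_i$ within $\delta$, in every coordinate, of the maximizer $\hat y^t$ of $\eta\langle g^1+\dots+g^{t-1},y\rangle-\Psi(y)$ over $\mathcal P_i$. Here $g^1,\dots,g^{t-1}$ are its earlier payoff vectors.
2. Independently of the other agents, it draws at most one rate $r$ and places at most $\bar n_{ir}$ bids at that rate, such that bid $e$ is placed with probability $y_e^t$.
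3. Let $N_\ell^t$ be the list of bids placed on channel $\ell$, and let $N_\ell^-$ be this list without the agent's own bid. For every $e\in\mathcal E_i$ on channel $\ell$, the agent receives the payoff $g_e^t=\pi_e(N_\ell^-+e)-cu_e$.

Step 1 maximizes a strongly concave function over a polytope to given accuracy, which takes polynomial time (Grötschel et al., 1988). For Step 2, draw $r$ with probability $x_{ir}$. Then lay out intervals of lengths $y_{ir\ell}/x_{ir}$ consecutively, and select those that meet a uniformly shifted copy of the integers. By (3c) and (3d), this gives the required probabilities and respects the upper bound.

Steps 1 and 2 are parallel over agents, and Step 3 is parallel over channels. Denote the total score by $\Phi^t=\sum_\ell\Phi(N_\ell^t)$.

### 5.3. Rounding

Take the round with the largest total score, and omit its index. Call a threshold $z$ *heavy* on channel $\ell$ if the weights in $N_\ell(z)$ sum to more than one. Let $\hat u_\ell$ be the largest utility in $N_\ell$. Let $\mathcal J_\ell$ be the set of thresholds in $(\hat u_\ell/M,\hat u_\ell]$ that are not heavy and have a nonempty window. For $z\in\mathcal J_\ell$, Lemma 4 provides a ZF-feasible set $Z_\ell(z)\subseteq N_\ell(z)$. The algorithm returns the best of the following solutions.

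*Direct solutions.* For each $j=1,\dots,b$, give every user the rate drawn by its $j$th agent, and keep only the bids of these agents. Apply Lemma 4 to every nonempty window of the kept bids. If their weights $q_e$ sum to more than one, first scale them down to sum to one. Each channel serves the best set found.

*Shifted solution (only if $b=m$).* Let $\Lambda=\ln M+m^3$. Draw $\theta$ uniformly from $[0,\Lambda)$ and $\xi_j$ uniformly from $[0,m^3]$, all independently, and set

$$z_j=\exp(j\Lambda+\theta+\xi_j),\qquad j\in\mathbb Z .$$

User $i$ *meets* $j$ if one of its agents drew a rate $r$ with $z_j\le u_{ir}<mz_j$. A user that meets exactly one index takes the lowest such rate. Other users are not served.

Consecutive thresholds differ by a factor of at least $M$, so $\mathcal J_\ell$ contains at most one of them. If it contains $z_j$, channel $\ell$ serves those users in $Z_\ell(z_j)$ that meet only $j$.

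The shifted solution is feasible. A served user's rate is no higher than that of its bid in $Z_\ell(z_j)$, and backlogged users may take any number of channels. Moreover, each served user earns at least $z_j$ on the channel.

## 6. Analysis of the algorithm

### 6.1. The score

We first prove a converse to Lemma 4.

**Lemma 5.** *If $S$ is feasible with beams of total power $p$, then for every $q>0$,*

$$\rho\Big(q\sum_{e\in S}a_ea_e^*\Big)\ge\frac{|S|-p/q}{\kappa}.$$

**Proof.** Take $H$ and $F$ from (2), and let $k=|S|$. As $H^*H\preceq\sum_{e\in S}a_ea_e^*$, it suffices to bound $\rho(qH^*H)$. The singular value decomposition of $H$ gives

$$k-\rho(qH^*H)=\min_X\big(\|\mathrm{Id}-HX\|_F^2+\|X\|_F^2/q\big).$$

For $X=F/\kappa$, by (2), the expression being minimized is at most

$$k\Big(1-\frac1\kappa\Big)^2+\frac{(\kappa-1)k}{\kappa^2}+\frac p{q\kappa^2}=k-\frac k\kappa+\frac p{q\kappa^2}.$$

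The lemma follows, since $\kappa\ge1$. □

The next lemma shows that if a channel has a low score, the members of any valuable feasible set have an incentive to join it. This is true even though each of them joins alone.

**Lemma 6.** *Let $N$ be a list and $S$ a feasible set on the same channel. For each $e\in S$, let $N_e$ be any sublist of $N$. Then*

$$\sum_{e\in S}\pi_e(N_e+e)\ge\frac{1-2/m}\kappa\,u(S)-\frac c{2m}\,u(N)-\Phi(N).$$

**Proof.** We may assume $S\neq\emptyset$. Let $\nu=(u(N)+u(S))/\beta$, and define

$$P_N(z)=\frac1\nu\sum_{e\in N(z)}u_ea_ea_e^*,\qquad P_S(z)=\frac1\nu\sum_{e\in S(z)}u_ea_ea_e^* .$$

For $e\in S(z)$, the integrand of $\pi_e(N_e+e)$ equals

$$u_e\,a_e^*\Big(\frac{u(N_e)+u_e}\beta\,\mathrm{Id}+\sum_{e'\in N_e(z)}u_{e'}a_{e'}a_{e'}^*+u_ea_ea_e^*\Big)^{-1}a_e .$$

The matrix being inverted is at most $\nu(\mathrm{Id}+P_N+P_S)$, where we omit the argument $z$. The sum of the integrands over $e\in S(z)$ is therefore at least

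$$
\begin{aligned}
\operatorname{tr}P_S(\mathrm{Id}+P_N+P_S)^{-1}
&=\rho(P_N+P_S)-\operatorname{tr}P_N(\mathrm{Id}+P_N+P_S)^{-1}\\
&\ge\rho(P_S)-\rho(P_N).
\end{aligned}
$$

We have $P_N(z)\preceq C(z)$, so $\int\rho(P_N(z))\,dz\le\Phi(N)$.

Fix beams for $S$, and let $p(z)$ be the power of those in $S(z)$. All utilities in $S(z)$ are at least $z$. Lemma 5 with $q=z/\nu$ gives

$$\rho(P_S(z))\ge\frac{|S(z)|-\nu p(z)/z}\kappa .$$

Bid $e$ belongs to the windows with $z\in(u_e/m,u_e]$, and all beams share one power budget. Hence

$$\int|S(z)|\,dz=\Big(1-\frac1m\Big)u(S),\qquad\int p(z)\frac{dz}z\le\ln m .$$

The lemma follows by integrating and using $\nu\ln m\le(u(N)+u(S))/(2m^2)$. □

The following regret bound scales with the utility of the comparison solution. This is what keeps the number of rounds logarithmic.

**Lemma 7.** *In every run, each agent of user $i$ satisfies, for all $y^*\in\mathcal P_i$,*

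$$\frac1T\sum_t\langle g^t,y^*-y^t\rangle\le\frac c{2T}\sum_t\langle u,y^t\rangle+c\langle u,y^*\rangle+3\delta\,u(\mathcal E_i).$$

**Proof.** Let $V_t$ be the maximum of $\eta\langle g^1+\dots+g^t,y\rangle-\Psi(y)$ over $\mathcal P_i$. Then $V_0\le0$. The maximizer $\hat y^t$ defining $V_{t-1}$ is strictly positive, because $\mathcal P_i$ contains a strictly positive point and $-\Psi$ has infinite slope at zero. By first-order optimality, the objective defining $V_{t-1}$ is, at any $y\in\mathcal P_i$, at most

$$V_{t-1}-\sum_eu_e\big(y_e\ln(y_e/\hat y_e^t)-y_e+\hat y_e^t\big).$$

Add $\eta\langle g^t,y\rangle$ and maximize over all $y\ge0$. Since $|g_e^t|\le u_e$ and $\exp(s)-1\le s+s^2$ for $|s|\le1$,

$$V_t-V_{t-1}\le\sum_eu_e\hat y_e^t\big(\exp(\eta g_e^t/u_e)-1\big)\le\eta\langle g^t,\hat y^t\rangle+\eta^2\langle u,\hat y^t\rangle .$$

Summing over $t$ and evaluating the objective of $V_T$ at $y^*$ gives

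$$\sum_t\langle g^t,y^*-\hat y^t\rangle\le\frac{\Psi(y^*)}\eta+\eta\sum_t\langle u,\hat y^t\rangle .$$

Here $\Psi(y^*)\le\ln(1/\delta)\langle u,y^*\rangle+\delta u(\mathcal E_i)$, and $\eta T\ge\ln(1/\delta)/c\ge1$. Replacing $\hat y^t$ by $y^t$ costs at most $2\delta u(\mathcal E_i)$ per round. Division by $T$ completes the proof. □

**Proposition 8.** *The bidding rounds satisfy*

$$\mathbb E\max_t\Phi^t\ge\frac b{b+1}\cdot\frac{1-5/m}\kappa\,LP .$$

**Proof.** Let $\bar\Phi$ and $\bar U$ be the expected averages over the rounds of $\Phi^t$ and $\sum_\ell u(N_\ell^t)$. An agent's payoff vector in a round does not depend on its own draw in that round. Therefore, after summing over agents, averaging over rounds, and taking expectations, $\langle g^t,y^t\rangle$ gives $\bar\Phi-c\bar U$, and $\langle u,y^t\rangle$ gives $\bar U$.

Let $(x^*,y^*,\mu^*)$ be optimal for the relaxation. Fix $j$ and consider the $j$th agents of all users. Multiply Lemma 6 by $\mu_S^*$ and sum over all sets and channels. By (3e) and (3f), these agents satisfy, in every round,

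$$\sum\langle g^t,y^*\rangle\ge\frac{1-3/m}\kappa\,LP-\frac c{2m}\sum_\ell u(N_\ell^t)-\Phi^t .$$

Sum this inequality over the $b\le m$ values of $j$, and apply Lemma 7 to every agent. Since $3\delta\sum_eu_e\le c\,LP$, we obtain

$$\bar\Phi-c\bar U\ge b\,\frac{1-3/m}\kappa\,LP-\frac c2\bar U-b\bar\Phi-\frac c2\bar U-2bc\,LP .$$

The terms in $\bar U$ cancel, and $2c=2/(\kappa m)$. The result follows. □

### 6.2. From score to utility

The score uses two resources that a real solution lacks: $b$ rates per user, and weights summing to $\beta$ rather than one. We show that neither affects the leading term. Heavy thresholds occupy only a bounded range on a logarithmic scale, and the random thresholds rarely require two incompatible rates from one user.

**Proposition 9.** *For a round with total score $\Phi$, the rounding returns a solution of expected utility at least*

$$\frac{1-1/m}{\ln M+10m^8}\,\Phi .$$

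**Proof.** Consider a channel $\ell$ with at least one bid. Let $B_\ell$ be its utility, averaged over the $b$ direct solutions. One of these solutions keeps a bid of utility $\hat u_\ell$, so $B_\ell\ge\hat u_\ell/b$.

For any $z$, write $C(z)=\sum_jC_j(z)$ according to the agent index. Scaling reduces the weights by a factor of at most $\beta$, and $\max\{1,\lfloor s\rfloor\}\ge s/2$. By (6), direct solution $j$ thus earns at least $z\rho(C_j(z))/(2\beta)$ on the channel. Subadditivity of $\rho$ gives

$$z\rho(C(z))\le2b\beta B_\ell\quad\text{for all }z. \tag{7}$$

We split the integral defining $\Phi(N_\ell)$ into three parts.

- Thresholds $z\le\hat u_\ell/M$ contribute at most $\hat u_\ell$, since $\rho<M$.
- The heavy thresholds have measure at most $\int\sum_{e\in N_\ell(z)}q_e\,dz/z=\beta\ln m$ with respect to $dz/z$. By (7), they contribute at most $2b\beta^2B_\ell\ln m$.
- The remaining thresholds with nonempty windows form $\mathcal J_\ell$. There, $\rho(C(z))\le|Z_\ell(z)|+1$.

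Let $\Xi_\ell=\int_{\mathcal J_\ell}|Z_\ell(z)|\,dz$. Using $b\le m$ and $\beta=2m^3$, we obtain

$$\Phi(N_\ell)\le\Xi_\ell+2\hat u_\ell+2b\beta^2B_\ell\ln m\le\Xi_\ell+9m^8B_\ell . \tag{8}$$

If $b=1$, the direct solution has $B_\ell\ge z|Z_\ell(z)|$ for every $z\in\mathcal J_\ell$. Hence $\Xi_\ell\le B_\ell\ln M$, and summing (8) over the channels proves the claim.

Suppose $b=m$. Condition on $\theta$ and $\xi_j$, which determine $z_j$. The other numbers $\ln z_{j'}$ are uniformly distributed on intervals of length $m^3$ with disjoint interiors. The probability that any of them falls in a given interval of length $\ln m$ is thus at most $(\ln m)/m^3$. A user has $m$ agents, so it meets an index other than $j$ with conditional probability at most $(\ln m)/m^2\le1/m$.

The points $\ln z_j$ have constant intensity $1/\Lambda$ on the real line. The expected utility $A_\ell$ of the channel in the shifted solution therefore satisfies

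$$A_\ell\ge\frac{1-1/m}\Lambda\int_{\mathcal J_\ell}z\,|Z_\ell(z)|\,\frac{dz}z=\frac{1-1/m}\Lambda\,\Xi_\ell .$$

The returned solution has expected utility at least $\sum_\ell A_\ell$, and also at least $\sum_\ell B_\ell$. The claim follows from (8) and $\Lambda+9m^8\le\ln M+10m^8$. □

### 6.3. The approximation threshold

**Theorem 10.** *For an integer $m\ge8$, let*

$$\alpha=\kappa\,\frac{\ln M+10m^8}{1-7/m}.$$

*There is a randomized algorithm for MCACR, polynomial in the input size and $m$, whose expected utility is at least $LP/\alpha$ for backlogged users and at least $LP/(2\alpha)$ with rate upper bounds. It uses $O(\kappa^2m^2\log(\kappa mIRL))$ bidding rounds, and always returns a ZF solution.*

**Proof.** If $\kappa\ge E$, return the best single bid, which is worth at least $LP/E\ge LP/\alpha$. Otherwise $T$ is polynomial, and we combine Propositions 8 and 9. For $b=m$, we use

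$$\frac m{m+1}\Big(1-\frac5m\Big)\Big(1-\frac1m\Big)>1-\frac7m .$$

For $b=1$, the first factor is $1/2$ instead.

The rounding involves polynomially many windows and relevant indices $j$. It only compares the thresholds $z_j$ with polynomially many rational numbers. Making all random choices to polynomial precision therefore changes the guarantee by an exponentially small amount, which the strict inequality absorbs. □

**Corollary 11.** *Consider MCACR with ZF and backlogged users. As $M\to\infty$, the worst-case ratio of $LP$ to the optimum is $(1+o(1))\ln M$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, so is the best approximation ratio achievable in randomized polynomial time.*

**Proof.** Theorem 10 with $\kappa=1$ and $m=8+\lceil(\ln M)^{1/9}\rceil$ gives the upper bound $\ln M+O((\ln M)^{8/9})$. Corollary 3 and Proposition 2 give the lower bound $\ln M-\ln8$. For randomized algorithms, note that an expected ratio of $\ln(M/8)$ would distinguish the two cases in Proposition 2 with constant probability. □

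## 7. Conclusions and future work

For a fixed number of antennas, ZF scheduling of backlogged users is polynomially solvable when rates may vary by channel. We have shown that requiring a common rate makes the best approximation ratio $(1+o(1))\ln M$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The relaxation of GRP has the same asymptotic gap, and an algorithm based on parallel bidding attains it.

Several questions remain. With rate upper bounds, the leading constant for ZF lies between one and two. For general linear precoding, we do not know whether the factor $\kappa$ is necessary. The hardness proof uses widely spaced rates, so a given standardized rate table may admit a better ratio. Rate lower bounds are not covered. Finally, numerical use would require reducing the lower-order term and the cost of each round.
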